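# A Short Proof of the Node Bound for the Overlapped Split Tree

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $S$ be a set of $n$ points in Euclidean space $\mathbb R^d$. In *nearest neighbor searching* we store $S$ so that the point closest to a query $q$ can be found quickly. A tree such as the kd-tree [5] is efficient when the search rarely enters both children of a node. The *overlapped split tree*, or *os-tree*, of Maneewongvatana and Mount [8] uses training queries to decide which children to enter, and accepts an occasional wrong answer in return.

The main theorem of their analysis [7] concerns a single node. Suppose that its data points, training points and query are independent samples from one distribution, and that this distribution has little variance outside $\hat d$ principal directions and little mass near the splitting hyperplane. The theorem says that if the node has enough points, then a query visits both children or is answered incorrectly with probability at most $b$. The number of points needed does not depend on $d$.

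The proof is omitted from [7], and we know of no published one. The hypotheses there suggest using a lower bound on the probability of small balls to find a data point near the query. However, that bound constrains only $\hat d$ coordinates, so the other coordinates of the point found would still have to be controlled. We avoid this step by counting: in any sample, only a bounded number of typical points can be far from all the others, and by symmetry the query is unlikely to be one of them. The whole proof consists of this count, Markov's inequality, and a second use of symmetry for the training points.

We obtain the constant of [7] and an explicit bound on the number of points, without the lower bound on balls. If only the node's own errors are counted, $n$ training points suffice. If errors anywhere in its subtree are counted, $50n/b$ suffice. Two details of [7] require interpretation: we measure both the pruning test and the bound on nearby mass from the splitting hyperplane. Section 4 shows that the statement is false if either is read to the letter, and also proves two versions for the pruning test as printed.

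The ingredients are standard. Bounding nearest neighbor distances by covering or packing goes back at least to Kulkarni and Posner [6]; see also Dasgupta and So [4, Lemma 20]. Bazzani and Dasgupta [2, Lemma 7] compare the nearest neighbor distance with the distance to a cell boundary, as we do, for uniform data in a kd-tree. Our treatment of the training points is the rank argument behind Wilks's tolerance limits [9], and it yields a failure estimate stated without proof in [7]. Related trees have been analyzed in other models, with random splits [3] and with noisy low-dimensional data [1].

## 2 Overlapped Split Tree

The tree is built from the data set $S$ and a set $T$ of $m$ *training points*. Each node $v$ holds a subset $S_v\subseteq S$, and each leaf holds one point. An internal node has a *separating hyperplane*, and its two children receive the points on the two sides. Points on the hyperplane may go to either child.

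Each nonroot node $v$ also has a direction $u_v$. Let $T_v$ be the set of training points whose nearest neighbor lies in $S_v$, with ties broken by a fixed rule. Define
$$B_v=\{x : u_v\cdot x\le u_v\cdot t \text{ for some } t\in T_v\}.$$
This is a halfspace, or is empty if $T_v$ is empty. Its boundary is the *boundary hyperplane* of $v$. The *cover* of a node is the intersection of these halfspaces along the path leading to it.

In [7] the separating hyperplanes come from principal components and the directions from support-vector machines. We use only the fact that both are determined by $S$.

The search returns a distance. At a leaf, this is the distance from $q$ to the stored point. At an internal node with separating hyperplane $H$, there are two cases.

- If $q$ lies in the halfspace $B_v$ of exactly one child $v$, only that child is searched.
- Otherwise the child on $q$'s side of $H$ is searched first and returns some value $s$. The other child is searched only if $\operatorname{dist}(q,H)<s$, and the smallest value found is returned.

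The comparison in the second case is the *pruning test*. Its wording in [7] is discussed in Section 4.1.

## 3 Theoretical Analysis

Fix a node $\delta$ with separating hyperplane $H$, and regard it as the root, with $n$ data points $S$ and $m$ training points $T$. Following the model of [7], we take these points and the query $q$ to be independent samples from one distribution. Probabilities are over $S$, $T$ and $q$.

Choose coordinates in which the distribution has mean zero and a diagonal covariance matrix, with entries $\sigma_1^2\ge\dots\ge\sigma_d^2$ and $\sigma_1>0$. Given $\gamma>0$, the *pseudo-dimension* $\hat d$ is the least positive integer with $\sum_{i>\hat d}\sigma_i^2\le\gamma^2\sigma_1^2$. Writing $\hat x$ for the projection of $x$ onto the first $\hat d$ axes, we have
$$E\|\hat q\|^2\le \hat d\,\sigma_1^2,\qquad E\|q-\hat q\|^2\le\gamma^2\sigma_1^2. \tag{1}$$

Of the two density conditions in [7], we need only the *slab condition*:
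$$\Pr[\operatorname{dist}(q,H)\le x]\le c_2x/\sigma_1\qquad\text{for all }x>0. \tag{2}$$
In [7] it is written in terms of $|q_1|$, which is $\operatorname{dist}(q,H)$ when $H$ is the hyperplane $x_1=0$. We allow $H$ to lie anywhere and to depend on $S$. The lower bound on balls and its constant $c_1$ are not used.

**Theorem 1.** *Let $0<b\le1$, let $\hat d$ be the pseudo-dimension defined by some*
$$\gamma\le\frac{b^{1.5}}{4\sqrt3\,c_2},\qquad\text{and put}\qquad n_b=\frac{50}{b}\left(1+\frac{44\,c_2\sqrt{\hat d}}{b^{1.5}}\right)^{\hat d}.$$
*In the model above, suppose that $\delta$ has $n\ge n_b$ points and satisfies (2). Then the probability that the search visits both children of $\delta$ or returns an incorrect result is at most $b$, in each of the following settings.*

*(a) Only the error made at $\delta$ is counted, that is, each child searched is taken to return its exact nearest distance, and $m\ge n$.*

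*(b) All errors in the subtree of $\delta$ are counted, and $m\ge 50n/b$.*

The conditions on $m$ quantify the standing assumption $|T|\gg|S|$ of [7]. Neither part assumes (2) at any node below $\delta$.

Let $p$ be the nearest neighbor of $q$ in $S$, and let $D=\|q-p\|$. Put
$$\rho=\frac{b\,\sigma_1}{4c_2},\qquad R=\sigma_1\sqrt{30\hat d/b},\qquad M=(1+2R/\rho)^{\hat d}.$$
Since $8\sqrt{30}<44$, we have $n\ge n_b\ge 50M/b$.

Both lemmas below use the following *symmetry principle*. If a rule that treats $N$ independent, identically distributed points symmetrically always marks at most $k$ of them, then any given one is marked with probability at most $k/N$.

**Lemma 1.** $\Pr[D>\sqrt5\,\rho]\le 2b/5$.

*Proof.* Let $K=\{x:\|\hat x\|\le R,\ \|x-\hat x\|\le\rho\}$. By (1) and Markov's inequality,
$$\Pr[q\notin K]\le\frac{\hat d\sigma_1^2}{R^2}+\frac{\gamma^2\sigma_1^2}{\rho^2}\le\frac b{30}+\frac b3 .$$

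Among the $n+1$ points consisting of $S$ and $q$, mark those that lie in $K$ and are farther than $\sqrt5\rho$ from all the others. By Pythagoras, any two marked points $x,y$ satisfy
$$\|\hat x-\hat y\|^2>5\rho^2-(2\rho)^2=\rho^2.$$
So the $\hat d$-dimensional balls of radius $\rho/2$ about the projections of the marked points are disjoint. They lie in a ball of radius $R+\rho/2$, so by volume at most $M$ points are marked. Hence $q$ is marked with probability at most $M/(n+1)\le b/50$.

If $D>\sqrt5\rho$, then $q$ is outside $K$ or is marked. Finally, $\frac1{30}+\frac13+\frac1{50}<\frac25$. ∎

Say that $q$ *escapes* at a nonroot node $v$ if $p\in S_v$ but $q\notin B_v$.

**Lemma 2.** *Given $S$, the query escapes at any given node with probability at most $1/(m+1)$. If it escapes nowhere, then the search started at any node holding $p$ returns $D$.*

*Proof.* Fixing $S$ fixes $S_v$ and $u_v$. Among the $m+1$ points consisting of $T$ and $q$, consider those whose nearest neighbor is in $S_v$. Mark the one that strictly maximizes $u_v\cdot x$, if there is one. Then $q$ escapes at $v$ exactly when it is marked, which gives the first claim.

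For the second claim, use induction upward from the leaf holding $p$, noting that no call returns less than $D$. If the child holding $p$ is searched, it returns $D$. Since $q$ lies in that child's halfspace, the child can be skipped only by the pruning test. In that case $q$ and $p$ are on opposite closed sides of the current separating hyperplane $H'$, and the value already found satisfies $s\le\operatorname{dist}(q,H')\le D$. So $s=D$. ∎

*Proof of Theorem 1.* Consider three events.

1. $\operatorname{dist}(q,H)\le\sqrt5\rho$. By (2), this has probability at most $\sqrt5\,b/4<14b/25$.
2. $D>\sqrt5\rho$. By Lemma 1, this has probability at most $10b/25$.
3. The query escapes at a child of $\delta$ (in setting (a)), or at any of the $2n-2$ nodes below $\delta$ (in setting (b)). By Lemma 2, this has probability at most $2/(m+1)$ or $2n/(m+1)$, respectively. In both settings this is at most $b/25$.

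With probability at least $1-b$, none of them occurs. Then $D<\operatorname{dist}(q,H)$, so $p$ belongs to the child $v$ on $q$'s side of $H$. Since $q\in B_v$, the search enters $v$ first. That call returns $D$, by convention in (a) and by Lemma 2 in (b). As $D<\operatorname{dist}(q,H)$, the other child is not searched. Thus one child is visited and the answer is correct. ∎

## 4 Remarks on the Model

This section explains our two interpretations. It is not needed for the proof above.

### 4.1 The Pruning Test

As printed in [7], the test compares $s$ with the distance from $q$ to the other child's boundary hyperplane, rather than to $H$. That test can discard the nearest neighbor of a query lying in both covers. This conflicts with the assertion in [7] that errors arise only outside a cover, an assertion that Lemma 2 proves for the test against $H$.

With trained boundaries, the printed test also makes the theorem false. In the plane, let $x_1$ equal $1$ and $-1$ with probability $1/4$ each, and otherwise be uniform on $[-1,1]$. Let $x_2$ be an independent centered Gaussian. Take $b=1/5$, take $H$ to be $x_1=0$, and take the boundary hyperplanes parallel to $H$, as in the analysis of [7]. Condition (2) holds with $c_2=1$, and the lower bound on balls holds throughout $[-1,1]$. If the variance of $x_2$ is small enough, then $\hat d=1$.

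The data point with the largest $x_2$ is the nearest neighbor of all sufficiently high points on both lines $x_1=\pm1$. Say it belongs to the right child; the other case is symmetric. For any large $n$ and then sufficiently large $m$, with probability close to 1 the right child's boundary hyperplane is $x_1=-1$ and the left child has a training point. A query on that line then lies in both halfspaces and is at distance zero from the right child's boundary. Since $s>0$ almost surely, it visits both children. Such queries have probability $1/4>b$.

Our proof does give Theorem 1(a) for the printed test, with the same constants, under either of two changes.

- *Fixed boundaries.* Place the boundary hyperplanes parallel to $H$, so that the two halfspaces overlap in the slab $\operatorname{dist}(x,H)\le\sqrt5\rho$. Outside events 1 and 2, the query lies only in the halfspace of the child holding $p$. No test is made, and no training points are needed.
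- *A slab condition at the boundaries.* Keep the trained boundaries, but assume (2) for the distance from $q$ to the nearest of $H$ and the two boundary hyperplanes. Use that distance in event 1. Outside the three events it exceeds $D$, so the printed test skips the second child.

### 4.2 The Position of the Slab

The construction in [7] splits at the median, while its slab condition is written about the mean. If the two differ, the condition must be imposed at the split.

To see this, change the example so that $x_1=1$ with probability $3/5$ and is otherwise uniform on $[-1,1]$. The slab condition holds about the mean for some constant $c_2$, because the atom is at distance $2/5$ from the mean. For large $n$, however, with probability close to 1 the median split is the line $x_1=1$ and both children hold points on it. For large $m$, both halfspaces then contain this line with probability close to 1. A query on the line has $\operatorname{dist}(q,H)=0$ and almost surely visits both children. So both children are visited with probability close to $3/5$ or more, however small the variance of $x_2$ is.

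The distinction disappears when $x_1$ has a density bounded by $c_2/(2\sigma_1)$. Then (2) holds for every split orthogonal to the first axis, including the split at the sample median.
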